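\documentclass[aps,preprint,eqsecnum,notitlepage,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A critical dimension for finite size effects in theta neuron networks with continuous Gaussian random coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study deterministic theta neurons on a $d$ dimensional lattice. The synaptic coupling is a centered Gaussian random function of strength $g$ with a smooth, nonnegative, separable, finite range covariance. The baseline input is a Gaussian field with matching spatial covariance. The volume is sent to infinity first, and the number $n$ of neurons per correlation volume then acts as the system size. Suppose the external input is tuned so that the baseline is a stationary state, and the network starts in that state. We prove that there is an explicit critical coupling $g_c$ for every synaptic time constant. Below $g_c$, the first order expansion in $1/n$ gives the covariance of the synaptic drive at each lag, uniformly for all time. Above $g_c$, there are arbitrarily late times at which the drive differs from its stationary value by an amount that does not vanish as $n\to\infty$. The critical coupling is positive for $d\ge2$ and zero for $d=1$. The dimension is equally decisive without tuning. At weak coupling, the mean square amplitude of the late time fluctuations is $O(1/n)$ for $d\ge 2$, whereas for $d=1$ and large $n$ it lies between $e^{-C/g^2}$ and $e^{-c/g^2}$.
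\end{abstract}
\maketitle

\section{Introduction}

Finite size effects in deterministic networks of oscillators and spiking neurons are usually computed by expanding about a mean field solution in the inverse number of neurons~\cite{HBC,BC,KK}. Qiu and Chow~\cite{QC} extended this expansion to spatially dependent coupling. They observed that only local continuity of the coupling is needed, and proposed the study of networks whose coupling is continuous on short scales and random on long ones. Such networks also bear on a second question. Randomly coupled rate networks pass sharply from a stationary state to a fluctuating one~\cite{SCS}, and whether spiking networks do the same has been disputed~\cite{Ostojic,Engelken,HH}. For independent weights, Kadmon and Sompolinsky~\cite{KS} found a sharp transition only in the limit of slow synapses. They found no stable stationary state at all when the rate grows as the square root of the input, as it does for theta neurons. The closest rigorous results derive the mean field equations of noisy spin and rate models on bounded time intervals, with independent~\cite{BAG,CT} or correlated~\cite{FMT} Gaussian weights.

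Here, we analyze a Gaussian version of the network proposed in~\cite{QC} on unbounded time intervals, with no added noise and for any synaptic time constant. We first derive its infinite volume limit at a fixed density of $n$ neurons per correlation volume (Theorem~\ref{thm:mf}). For a network tuned to a stationary state and started there, we then determine when the expansion in $1/n$ holds at long times. Below an explicit coupling $g_c$ its first term is correct uniformly in time (Theorem~\ref{thm:below}). Above $g_c$ the deviations from the stationary state are of order one at arbitrarily late times (Theorem~\ref{thm:above}). Both statements concern the full nonlinear dynamics, and together they give a sharp transition as $n\to\infty$. The threshold is positive in two or more dimensions and zero in one. Indeed, for large $n$ the one dimensional network does not settle to any stationary drive, whether or not it is tuned and however weak the coupling is (Theorem~\ref{thm:dim}). At weak coupling this effect is smaller than every power of the coupling strength.

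The proofs rest on two arguments. An entropy identity bounds the nonlinear response of a local population, including neurons at the firing threshold, with the optimal dependence on the local spread of inputs. A Fredholm argument shows that an unstable network which stayed near a stationary state would force its spike trains to obey an exact linear relation, and that no such relation exists.

\section{Coupled neuron model}

Place $N=nL^d$ theta neurons at the sites $z_j$ of the lattice $\mathbb L=n^{-1/d}\mathbb Z^d$, $n\ge1$, in a periodic box of side $L$. The microscopic equations are
\begin{align}
\dot\theta_j&=1-\cos\theta_j+(I_j+v_j)(1+\cos\theta_j),\\
v_j&=\frac1n\sum_{j'}w(z_j,z_{j'})\,S_{j'},\qquad S_j=s_j-\alpha\, r(I_j),\\
\dot s_j&=-\beta s_j+\beta\sum_l\delta(t-t_j^l).
\end{align}
Here $t_j^l$ are the times at which $\theta_j$ crosses $\pi$, $\beta>0$, $I_j=I(z_j)$, and $r(x)=\sqrt{x_+}/\pi$ is the firing rate at constant input $x$.

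We call the network \emph{untuned} if $\alpha=0$ and \emph{tuned} if $\alpha=1$. Both are instances of the equations of~\cite{QC}. In the untuned network the external input is $I$ and the synaptic drive is $v$. In the tuned network the external input is $I-a$, where $a(z)=n^{-1}\sum_jw(z,z_j)r(I_j)$. The rates $r(I_j)$ are then a stationary mean field solution, and $v$ is the deviation of the synaptic drive from its stationary value $a$. This state is the analogue of the zero state of~\cite{SCS}.

The coupling $w$ is a centered Gaussian field, and the baseline input $I$ is an independent Gaussian field with arbitrary mean $\bar I$. Their covariances are
\begin{align}
\av{w(z_1,z_2)w(z_1',z_2')}&=g^2L^{-d}A(z_1-z_1')B(z_2-z_2'),\\
\av{(I(z)-\bar I)(I(z')-\bar I)}&=A(z-z'),
\end{align}
where $g>0$. We assume throughout that $A$ and $B$ are nonnegative, positive definite, compactly supported $C^2$ functions on $\mathbb R^d$ with $A(0)=1$ and $\int B=1$. Thus $I$ has the spatial covariance of an input delivered through an independent copy of $w$. Any other positive variance for $I$ can be scaled to one by rescaling time and voltage. Suprathreshold and subthreshold neurons are always both present.

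Each neuron starts in the stationary state for its baseline input. In terms of $V=\tan(\theta/2)$, which obeys $\dot V=V^2+I+v$, we take
\begin{align}
s_j(0)=r(I_j),\qquad
V_j(0)=\begin{cases}\sqrt{I_j}\tan(\phi_j/2),&I_j>0,\\-\sqrt{-I_j},&I_j\le0.\end{cases}
\end{align}
The $\phi_j$ are uniform on $(-\pi,\pi)$ and independent of each other and of $(w,I)$.

We write $\av{\cdot}$ for expectation, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\cN(t)$ for the number of spikes of a neuron in $[0,t]$. We set $v=0$ for $t<0$ and $\kappa(t)=\beta e^{-\beta t}1_{t\ge0}$, and $*$ denotes convolution in time. Unless stated otherwise, the positive constants $C,c$ depend only on $d,A,B,\beta,\bar I$ and an upper bound for $g$.

For a neuron with input $P(t)$, the substitution $V=k\tan\vartheta$ gives $\dot\vartheta=k\sin^2\vartheta+k^{-1}P\cos^2\vartheta$. Spikes occur at $\vartheta\in\pi/2+\pi\mathbb Z$. Optimizing over $k>0$ gives, for any interval $\mathcal J$,
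\begin{align}
\#\{\text{spikes in }\mathcal J\}\le1+\Big(|\mathcal J|\int_{\mathcal J}|P|\,dt\Big)^{1/2}.\label{eq:count}
\end{align}
Since this bound is sublinear, spikes cannot accumulate and the network has a global solution. Summing it over unit intervals gives
\begin{align}
s(t)^2+S(t)^2\le C\big(1+|I|+\kappa*|v|(t)\big).\label{eq:sbound}
\end{align}

\section{Mean field theory}

In infinite volume the drive becomes a Gaussian field. Given a covariance $Q(t,t')$, let $v(z,t)$, $z\in\mathbb L$, be centered Gaussian with covariance $A(z-z')Q(t,t')$ and independent of $(I,\phi)$. Let $S_z$ be the output of the neuron at $z$ when it receives the input $I(z)+v(z,t)$. The self-consistency condition is
\begin{align}
Q(t,t')=\frac{g^2}{n}\sum_{z\in\mathbb L}B(z)\av{S_0(t)S_z(t')}.\label{eq:mf}
\end{align}
It has the same form as the covariance relation for rate neurons with correlated weights in~\cite{FMT}.

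\begin{theorem}\label{thm:mf}
For all $d,n,g$ and $\alpha\in\{0,1\}$ there is a locally H\"older continuous solution $Q_n$ of \eqref{eq:mf} such that, for all $t,t'\ge0$,
\begin{align}
\frac1N\sum_jv_j(t)v_j(t')\to Q_n(t,t')\quad\text{in probability as }L\to\infty .
\end{align}
\end{theorem}

The proof is in the Appendix. By \eqref{eq:sbound} and \eqref{eq:mf}, $Q_n(t,t)\le C(1+\sup_{\tau\le t}Q_n(\tau,\tau)^{1/2})$. Hence $Q_n(t,t)\le M_0$ for a constant $M_0$ independent of $n$ and $t$.

The term $z=0$ in \eqref{eq:mf} is the shot noise of individual neurons. To interpret the other terms, let $\eps(z)=\sqrt{1-A(z)}$, and split the input of one neuron into independent common and private parts:
\begin{align}
(I-\bar I,\,v)=\sqrt{1-\eps^2}\,(X,v^{\rm c})+\eps\,(U,v^{\rm p}).
\end{align}
Both pairs on the right have the law of the pair on the left. Let $T_\eps$ be the conditional expectation given $(X,v^{\rm c})$. It averages over a local population whose inputs have a spread $\eps$. Two neurons at a displacement $z\neq0$ can be realized with $\eps=\eps(z)$, the same common part, and independent private parts and phases. Therefore
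\begin{align}
Q_n(t,t')=g^2\int\av{T_\eps S(t)\,T_\eps S(t')}\,\mu_n(d\eps)+\frac{g^2B(0)}n\av{S(t)S(t')},\label{eq:mf2}
\end{align}
where $\mu_n=n^{-1}\sum_{z\ne0}B(z)\delta_{\eps(z)}$.

The measures $\mu_n$ converge weakly to the image $\mu$ of $B(z)dz$ under $\eps$. Since $A$ is $C^2$ and has a spectral density, $\eps(z)$ is comparable to $\min(|z|,1)$. Counting lattice points gives, uniformly in $n$ and $0<\eta\le1$,
\begin{align}
\int_{\eps\le\eta}\eps^{-b}d\mu_n\le C_b\,\eta^{d-b}\quad(0\le b<d),\qquad
\int_{\eps>\eta}\eps^{-1}d\mu_n\le C\log\frac2\eta\quad(d=1).\label{eq:mu}
\end{align}
For $d=1$, small $\eta$ and $n\ge n_0(\eta)$, the fact that $B(0)>0$ also gives
\begin{align}
\int_{\eta\le\eps\le1/2}\eps^{-1}d\mu_n\ge c\log\frac1\eta .\label{eq:mulow}
\end{align}
The same bounds hold for $\mu$.

\section{Beyond mean field theory}

If the shot noise is dropped from \eqref{eq:mf2}, the tuned network has the solution $Q=0$. The question is whether the first term of \eqref{eq:mf2} amplifies a source of order $1/n$ by a bounded or an unbounded factor. To answer it we need estimates on $T_\eps S$ that are uniform in time.

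\subsection{Response of a local population}\label{sec:response}

In this subsection $v$ is any centered Gaussian process with piecewise continuous paths and variance at most $M_0$, which vanishes for $t<0$ and is independent of $(I,\phi)$. We compare it with a static drive $v_*$, which is either zero or $\int_{t_0}^{t_0+1}v\,dt$ for some $t_0\ge0$. The constants do not depend on $t_0$. Define
\begin{align}
\tilde v=v-v_*,\quad m(t)=\av{\tilde v(t)^2},\quad p=4+(I+v_*)^2,\quad k_\eps(t)=\frac{1_{t\ge0}}{(1+\eps t)^2}.
\end{align}
Note that $\int k_\eps=1/\eps$, that $\kappa\le Ck_1$, and that $k_1*k_\eps\le Ck_\eps$ for $\eps\le1$.

We use the complex Riccati equation that underlies the Ott--Antonsen and Lorentzian reductions~\cite{OA,MPR}. For $\im x>0$, let $\psi$ solve $\ddot\psi+(x+v)\psi=0$ with $\psi=e^{-i\sqrt x\,t}$ for $t\le0$. Then $\zeta=-\dot\psi/\psi$ obeys
\begin{align}
\dot\zeta=\zeta^2+x+v(t),\qquad \zeta=i\sqrt x\quad(t\le0).
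\end{align}
Let $y=\im\zeta$. The quantity $|\psi|^2y=-\im(\dot\psi\bar\psi)$ is positive at $t=0$ and has derivative $|\psi|^2\im x$. Thus $\psi$ never vanishes, $y>0$, and $\zeta$ is holomorphic in $x$. It also follows that the response function satisfies
\begin{align}
R(t,\tau)=\frac{\delta\zeta(t)}{\delta v(\tau)}=\frac{\psi(\tau)^2}{\psi(t)^2},\qquad |R(t,\tau)|\le\frac{y(t)}{y(\tau)}\qquad(0\le\tau\le t).\label{eq:R}
\end{align}
Next, $\frac d{dt}\log(\zeta+i)=\zeta-i+(x+v-1)/(\zeta+i)$, with $0<\arg(\zeta+i)<\pi$ and $|\zeta+i|\ge1$. Taking imaginary parts gives
\begin{align}
\int_{\mathcal J}y\,dt\le\pi+\int_{\mathcal J}(2+|x+v|)\,dt.\label{eq:ybound}
\end{align}

Unless indicated otherwise, we now take $x=I+i\eps$, and set
\begin{align}
\zeta_*=i\sqrt{x+v_*},\qquad y_*=\im\zeta_*,\qquad \xi=\zeta-\zeta_* .
\end{align}
For $0<\eps\le2$ and $t\geq 0$ we have
\begin{align}
2\re\zeta_*=-\frac\eps{y_*},\qquad \frac\eps{2p}\le y_*\le p,\qquad |e^{2\zeta_*t}|\le e^{-\eps t/(2p)}\le Cp^2k_\eps(t).\label{eq:static}
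\end{align}
The equations of motion become
\begin{align}
\dot\xi=(\zeta+\zeta_*)\xi+\tilde v,\qquad \dot y=2y\re\zeta+\eps.\label{eq:xi}
\end{align}

\begin{lemma}\label{lem:contract}
For $0<\eps\le2$, $j\ge0$ and all real $t$,
\begin{align}
\|p^j\xi(t)^2\|\le C_j\,\eps^{-3}\,(k_\eps*m)(t).\label{eq:xibound}
\end{align}
For $0\le\tau\le t$,
\begin{align}
\|R(t,\tau)-e^{2\zeta_*(t-\tau)}\|\le C\eps^{-8}\big(k_\eps*\sqrt{k_\eps*m}\,\big)(t).\label{eq:Rbound}
\end{align}
\end{lemma}

\begin{proof}
Let $q=|\xi|^2/y$. By \eqref{eq:xi} and the inequality $2|\tilde v\xi|/y\le\eps q/y+\tilde v^2/\eps$,
\begin{align}
\dot q=-\Big(\frac\eps{y_*}+\frac\eps y\Big)q+\frac{2\tilde v\re\xi}y\le-\frac\eps{y_*}q+\frac{\tilde v^2}\eps .
\end{align}
Since $q$ is constant for $t\le0$, we may integrate from $-\infty$. Also $|\xi|^2\le q(y_*+|\xi|)$. Hence
\begin{align}
q\le Cp^2\eps^{-1}k_\eps*\tilde v^2,\qquad|\xi|^2\le q^2+2pq .\label{eq:q}
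\end{align}
Each $L^j$ norm of $k_\eps*\tilde v^2$ is at most $C_jk_\eps*m\le C_j/\eps$, because $\tilde v$ is Gaussian. H\"older's inequality now gives \eqref{eq:xibound}.

We have $y/y_*+y_*/y\le2+q/y_*$, and each $L^j$ norm of the right side is at most $C_j\eps^{-3}$. By \eqref{eq:R}, the $L^4$ norm of $R$ is at most $C\eps^{-6}$. Inserting this bound, \eqref{eq:static} and \eqref{eq:xibound} into
\[
R(t,\tau)-e^{2\zeta_*(t-\tau)}=2\int_\tau^te^{2\zeta_*(t-t')}\xi(t')R(t',\tau)\,dt'
\]
gives \eqref{eq:Rbound}.
\end{proof}

The pathwise bounds \eqref{eq:q} show that $\zeta$ and $R$ grow at most polynomially in $I$ and $v$, uniformly for $\eps$ in compact subsets of $(0,2]$. This justifies the contour shifts and the Gaussian integration by parts below.

\begin{lemma}\label{lem:shift}
Let $0<\eps\le1$ and $t\geq 0$. The identity
\begin{align}
T_\eps f=\frac1\pi\im T_\eps\big[e^{1/2-iU}\Phi\big]\label{eq:shift}
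\end{align}
holds for each of the following pairs $(f,\Phi)$:
\[
\Big(\cN(t),\int_0^t\zeta\Big),\quad\big(s(t),\kappa*\zeta(t)\big),\quad\big(r(I+v_*),\zeta_*\big),\quad\Big(\frac1\pi\sin\big(2t\sqrt{(I+v_*)_+}\big),e^{2\zeta_*t}\Big).
\]
\end{lemma}

\begin{proof}
Fix the path $v$. We first show that, for almost every $I$, the quantity $\pi^{-1}\int_0^ty=-\pi^{-1}\arg\psi(t)$ tends to the average of $\cN(t)$ over $\phi$ as $x\to I$.

If $I>0$, then $\psi$ does not vanish at $x=I$, and the spikes are the zeros of $\re(e^{-i\phi/2}\psi)$. Hence $\cN(t)=\lfloor\pi^{-1}\int_0^ty+\phi/2\pi+1/2\rfloor$, which has the stated average. If $I<0$, then $\psi$ is real at $x=I$, and its zeros are simple and are the spikes. For nearby $x$ the argument of $\psi$ is decreasing, and its change across each zero tends to $-\pi$. This proves the claim unless $\psi(t)=0$, which by analyticity happens only for isolated $I<0$.

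Now integrate $\int_0^t\zeta$, evaluated at $x=I+i\delta$, over the standard Gaussian $U$. Shifting the contour from $U$ to $U+i$ moves $x$ to $I+i\eps+i\delta$ and multiplies the density by $e^{1/2-iU}$. Take imaginary parts and let $\delta\to0$, using \eqref{eq:ybound} for domination. Averaging over $v^{\rm p}$ gives the first pair. The same shift gives the last two pairs. The second follows by linearity from the first pair and the third with $v_*=0$.
\end{proof}

The linear response of the synaptic output at baseline $x$, and its Laplace transform, are
\begin{align}
\chi(t,x)=\frac1\pi\int_0^t\kappa(t-\tau)\sin(2\tau\sqrt{x_+})\,d\tau,\qquad
\hat\chi(\lambda,x)=\frac\beta{\beta+\lambda}\,\frac{\sqrt{x_+}}{2\pi(x+\lambda^2/4)} .\label{eq:chi}
\end{align}
For $v_*=0$, \eqref{eq:xi} gives $\xi(t)=\int_0^te^{2\zeta_*(t-\tau)}(v+\xi^2)(\tau)\,d\tau$. Lemmas~\ref{lem:contract} and~\ref{lem:shift} therefore bound the error of linearization:
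\begin{align}
\big\|T_\eps\big[s(t)-r(I)-\chi(\cdot,I)*v(t)\big]\big\|\le C\eps^{-5}\sup_{\tau\le t}\av{v(\tau)^2}.\label{eq:lin}
\end{align}
This bound is not integrable against $\mu$ in low dimensions. For small $\eps$ we use the following estimate instead, which makes no linearization.

\begin{lemma}\label{lem:main}
For $0<\eps\le1$ and $t\ge0$,
\begin{align}
\big\|T_\eps[s(t)-r(I+v_*)]\big\|^2\le C\,(k_\eps*m)(t).\label{eq:main}
\end{align}
\end{lemma}

The proof bounds a positive quantity by the imaginary part of a holomorphic one and then moves the contour. This device is familiar from sum rules for one dimensional Schr\"odinger operators~\cite{DS,DK}.

\begin{proof}
Let $\Phi=\kappa*\xi$. By Lemma~\ref{lem:shift} it suffices to bound
\[
\av{|\Phi|^2}=2\av{(\im\Phi)^2}+\re\av{\Phi^2}.
\]
At fixed $v$ we may shift the Gaussian variable $I$ to $I+i$. This changes the modulus of its density by a factor $e^{1/2}$ and replaces $\eps$ by $1+\eps$ in $\xi$. So \eqref{eq:xibound} gives $|\av{\Phi^2}|\le C\kappa*k_1*m\le Ck_\eps*m$.

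For the imaginary part, introduce the relative entropy of the firing rate,
\begin{align}
H=y-y_*-y_*\log\frac y{y_*},\qquad\frac{(y-y_*)^2}{2(y+y_*)}\le H\le\frac{(y-y_*)^2}y .\label{eq:H}
\end{align}
By \eqref{eq:static} and \eqref{eq:xi},
\begin{align}
\dot H=(y-y_*)\Big(2\re\xi+\frac\eps y-\frac\eps{y_*}\Big)=\im(\xi^2)-\eps\frac{(y-y_*)^2}{yy_*}\le\im(\xi^2)-\frac\eps pH .
\end{align}
Integrating from $-\infty$ yields
\begin{align}
\av{pH(t)}\le\int_0^\infty\im\big\langle p\,e^{-\eps\tau/p}\,\xi(t-\tau)^2\big\rangle\,d\tau .
\end{align}
The expression in the bracket is holomorphic in $I$ on the strip $0\le\im I\le1$, where $\re p\ge3$. On the upper edge, $p$ is replaced by $p_+=4+(I+v_*+i)^2$, which satisfies $|p_+|\le Cp$ and $\re(1/p_+)\ge1/(2p)$. Shifting the contour and using \eqref{eq:static} and \eqref{eq:xibound}, we obtain
\begin{align}
\av{pH}\le Ck_\eps*k_1*m\le Ck_\eps*m.\label{eq:Hbound}
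\end{align}

Let $Z=\kappa*|\tilde v|$. By \eqref{eq:ybound}, $\kappa*(y+y_*)\le C(p+Z)$. Where $Z\le1$, \eqref{eq:H} and the Cauchy--Schwarz inequality give
\[
(\im\Phi)^2\le2(\kappa*H)\,\kappa*(y+y_*)\le Cp\,\kappa*H .
\]
Where $Z>1$, we have directly $(\im\Phi)^2\le Cp^2Z^2$, and $\av{p^2Z^2}\le C\kappa*m$. Together with \eqref{eq:Hbound}, these prove \eqref{eq:main}.
\end{proof}

\subsection{Computation of the propagator}

Replacing $S$ by $\chi*v$ turns the integrand of \eqref{eq:mf2} into $K_\eps*Q_n$. The convolution is in both times, and
\begin{align}
K_\eps(t,t')=(1-\eps^2)\av{T_\eps\chi(t,I)\,T_\eps\chi(t',I)},\qquad t,t'\ge0.
\end{align}
Note that $|K_\eps|\le\pi^{-2}$. Let $K=\int K_\eps\,d\mu$. For $\re\lambda>0$ define the gain
\begin{align}
\Lambda(\lambda)=\hat K(\lambda,\bar\lambda)
&=\int(1-\eps^2)\|T_\eps\hat\chi(\lambda,I)\|^2\,\mu(d\eps)\nonumber\\
&=\int_{\mathbb R^d}A(z)B(z)\big\langle\hat\chi(\lambda,I(0))\,\overline{\hat\chi(\lambda,I(z))}\big\rangle\,dz,
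\end{align}
and the critical coupling
\begin{align}
g_c=\Big(\sup_{\re\lambda>0}\Lambda(\lambda)\Big)^{-1/2}.\label{eq:gc}
\end{align}
A frequency dependent criterion of this type is known from the linear analysis of rate networks with independent weights~\cite{MGS}.

\begin{lemma}\label{lem:K}
(a) The map $\eps\mapsto K_\eps$ is continuous from $(0,1]$ to $L^1(\mathbb R_+^2)$, and $\|K_\eps\|_{L^1}\le C\eps^{-7/4}$.

(b) For $0<\eta\le\eps\le1/2$ and $v_*$ as in Sec.~\ref{sec:response}, $\|T_\eps\hat\chi(2\eta+2i,I+v_*)\|^2\ge c/\eps$.

(c) If $d\ge2$, then $K\in L^1(\mathbb R_+^2)$, $\Lambda$ extends continuously to the imaginary axis, and $0<g_c<\infty$. If $d=1$, then $g_c=0$.
\end{lemma}

\begin{proof}
(a) Apart from a bounded factor and a convolution with $\kappa$ in each time, $K_\eps$ is $\av{\sin\nu t\,\sin\nu't'}$. Here $\nu=2\sqrt{I_+}$ and $\nu'=2\sqrt{I'_+}$ for two inputs with correlation $1-\eps^2$. On $\nu,\nu'>0$ their density is
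\begin{align}
f(\nu,\nu')=\frac{\nu\nu'}{8\pi\eps\sqrt{2-\eps^2}}\exp\Big[-\frac{(\nu^2-\nu'^2)^2}{64\eps^2}-\frac{(\nu^2+\nu'^2-8\bar I)^2}{64(2-\eps^2)}\Big].\label{eq:density}
\end{align}
This formula defines a Schwartz function on $\mathbb R^2$ that is odd in each variable and depends continuously on $\eps$. The average is thus $-1/4$ times its Fourier transform $\hat f$.

Put $\nu_\pm=(\nu\pm\nu')/\sqrt2$ and $u=\nu_+\nu_-/\eps$. Any function $G(u)$ satisfies $\partial_+\partial_-G=\eps^{-1}(G'+uG'')$. Hence $f$, $\partial_+f$, $\partial_-f$ and $\partial_+\partial_-f$ are all bounded by
\[
C\eps^{-2}e^{-cu^2}e^{-\nu_+^2-\nu_-^2}\le C\eps^{-7/4}|\nu_+\nu_-|^{-1/4}e^{-\nu_+^2-\nu_-^2},
\]
which is square integrable. By the Cauchy--Schwarz inequality and Plancherel's theorem, the $L^2$ norms of these four functions control $\|\hat f\|_{L^1}$.

(b) At $\lambda=2\eta+2i$ we have $x+\lambda^2/4=x-x_0+2i\eta$ with $x_0=1-\eta^2$. The function $-\im[\sqrt{x_+}/(x-x_0+2i\eta)]$ is nonnegative, and is at least $c/\eta$ on $[x_0,x_0+\eta]$. Given the common part, $I+v_*$ is Gaussian with a standard deviation comparable to $\eps$. With probability at least $c\eps$, its conditional mean is within $\eps$ of $x_0$. It then falls in $[x_0,x_0+\eta]$ with conditional probability at least $c\eta/\eps$, so that $|T_\eps\hat\chi|\ge c/\eps$.

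(c) For $d\ge2$, use (a), \eqref{eq:mu} and $\Lambda(1)>0$. For $d=1$, (b) and \eqref{eq:mulow} give $\Lambda(2\eta+2i)\ge c\log(1/\eta)$.
\end{proof}

\subsection{Covariance functions}

\subsubsection{Below the critical coupling}

Consider the tuned network, and let $F(t,t')$ be $\av{S(t)S(t')}$ for an uncoupled neuron, that is, for $v=0$. At first order in $1/n$, \eqref{eq:mf2} predicts $Q_n\approx Q^{\rm lin}/n$, where
\begin{align}
Q^{\rm lin}=g^2K*Q^{\rm lin}+g^2B(0)F.\label{eq:Qlin}
\end{align}
This Volterra equation has a bounded kernel, so it has a unique locally bounded solution. An uncoupled suprathreshold neuron fires periodically with a uniform phase, and has spectral mass $r^2$ at each nonzero multiple of $2\pi r$. Averaging over $I$ shows that $F(t+\tau,t)\to\int e^{i\omega\tau}\Sigma(\omega)\,d\omega$ as $t\to\infty$, where
\begin{align}
\Sigma(\omega)=\frac{\beta^2}{\beta^2+\omega^2}\,\frac{|\omega|^3}{8\pi^2}\sum_{l\ge1}\frac1{l^4}\,\gamma\Big(\frac{\omega^2}{4l^2}-\bar I\Big)
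\end{align}
and $\gamma$ is the standard normal density. This is the free shot noise spectrum of~\cite{KK}, filtered by the synapse.

\begin{theorem}\label{thm:below}
Let the network be tuned.

(a) For all $d$ and $g$, $nQ_n\to Q^{\rm lin}$ uniformly on bounded sets of times.

(b) If $d\ge2$ and $g<g_c$, then $\sup_{t\ge0}Q_n(t,t)\le C_g/n$. Moreover, for every $\tau\ge0$,
\begin{gather}
\lim_{n\to\infty}\ \sup_{t\ge0}\big|nQ_n(t+\tau,t)-Q^{\rm lin}(t+\tau,t)\big|=0,\label{eq:uniform}\\
\lim_{t\to\infty}Q^{\rm lin}(t+\tau,t)=\int e^{i\omega\tau}\,\frac{g^2B(0)\,\Sigma(\omega)}{1-g^2\Lambda(i\omega)}\,d\omega .\label{eq:spectrum}
\end{gather}
\end{theorem}

\begin{proof}
We begin with (b). Write $F_n(t,t')=\av{S(t)S(t')}$ and $M=M(T)=\sup_{t\le T}Q_n(t,t)$, and define $\mathcal R_n$ by
\begin{align}
Q_n=g^2K*Q_n+\frac{g^2B(0)}nF_n+\mathcal R_n.\label{eq:rem}
\end{align}
Take $v_*=0$. Lemmas~\ref{lem:main} and~\ref{lem:K}(a), together with \eqref{eq:lin}, give for $t,t'\le T$
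\begin{align}
\big|\av{T_\eps S(t)T_\eps S(t')}-K_\eps*Q_n(t,t')\big|\le C\min\{\eps^{-7/4}M,\ \eps^{-10}M^{3/2}\}.\label{eq:min}
\end{align}
The geometric mean of the two entries with weights $0.98$ and $0.02$ is $\eps^{-1.915}M^{1.01}$. By \eqref{eq:mu} this is integrable uniformly in $n$ when $d\ge2$. Lemma~\ref{lem:K}(a) and \eqref{eq:mu} also show that $\int K_\eps d\mu_n\to K$ in $L^1$. Hence, on $[0,T]^2$,
\begin{align}
|\mathcal R_n|\le CM^{1.01}+o_n(1)M,\label{eq:Rn}
\end{align}
where $o_n(1)$ does not depend on $T$.

By Gelfand's theorem~\cite{GRS}, the spectral radius of an element of the convolution algebra $L^1(\mathbb R_+^2)$ is the supremum of the modulus of its Laplace transform over $\re\lambda,\re\lambda'\ge0$. The Cauchy--Schwarz inequality gives
\[
|\hat K(\lambda,\lambda')|\le\sqrt{\Lambda(\lambda)\Lambda(\lambda')}\le g_c^{-2}.
\]
So the propagator $\Gamma=\sum_{j\ge1}(g^2K)^{*j}$ converges in $L^1$. Solving \eqref{eq:rem} gives
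\[
M\le C_g\big(1/n+M^{1.01}+o_n(1)M\big).
\]
Since $M(T)$ is continuous and $M(0)=0$, it follows that $M(\infty)\le C_g/n$ for large $n$. For the remaining $n$ use $M\le M_0$. By \eqref{eq:Rn}, $n\mathcal R_n\to0$ uniformly.

We next show that $F_n\to F$ uniformly on each strip $|t-t'|\le\tau$. The flow of $V$ is a real M\"obius map, and such maps preserve the family of Cauchy laws. Thus for integers $j\ge1$ the average of $e^{ij\theta(t)}$ over $\phi$ is the boundary value at $x=I$ of the bounded holomorphic function $[(1+i\zeta)/(1-i\zeta)]^j$. Shift $I$ to $I+i$ and use \eqref{eq:xibound}. For every real $b$, $\av{e^{ibI+ij\theta(t)}}$ then differs from its uncoupled value by $O(\sqrt M)$, uniformly in $t$. So for any sequence of times $u_n$, the law of $(I,\theta(u_n))$ tends to the stationary law of the uncoupled neuron.

Given times $t_n\le t_n'\le t_n+\tau$, take $u_n=\max(0,t_n-T_1)$. Pass to a subsequence along which $t_n-u_n$ and $t_n'-u_n$ converge. The drive on $[u_n,t'_n]$ tends to zero in $L^1$ in probability. Spike times depend continuously on the initial phase and the drive, because $\dot\theta=2$ at a spike, and the limiting neuron almost surely has no spike at a given time. Hence the values of $S(t)-e^{-\beta(t-u_n)}S(u_n)$ at $t_n$ and $t_n'$ have the same joint limit law as for the uncoupled neuron. All moments of $S$ are bounded by \eqref{eq:sbound}, so
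\[
\limsup_n|F_n-F|(t_n,t_n')\le Ce^{-\beta T_1}.
\]
Letting $T_1\to\infty$ proves the claim.

Finally, $nQ_n-Q^{\rm lin}=E_n+\Gamma*E_n$, where $E_n=g^2B(0)(F_n-F)+n\mathcal R_n$. The functions $E_n$ are uniformly bounded and tend to zero uniformly on strips, and $\Gamma\in L^1$. This gives \eqref{eq:uniform}. Dominated convergence in $Q^{\rm lin}=g^2B(0)(F+\Gamma*F)$ gives \eqref{eq:spectrum}.

For (a), fix $T$. Since $k_\eps\le1$, Lemma~\ref{lem:main} gives $Q_n(t,t)\le C\int_0^tQ_n(\tau,\tau)d\tau+C/n$, so $M(T)\le C_T/n$. The first entry in \eqref{eq:min} can now be replaced by $C_TM$, and $\int K_\eps d\mu_n\to K$ in $L^1([0,T]^2)$ in every dimension. Thus $n\mathcal R_n\to0$ uniformly on $[0,T]^2$. The series for $\Gamma$ converges on $[0,T]^2$ because $K$ is bounded. The rest of the argument is unchanged.
\end{proof}

\subsubsection{Above the critical coupling}

Linear instability alone does not prevent a return to the stationary state. The gain exceeds one only in a band of frequencies, and nonlinear terms could move the activity out of that band. The next lemma rules out such a return. In it, $v$ is the Gaussian process with covariance $Q_n$, the network may be tuned or untuned, and $v_*$ and $m$ are as in Sec.~\ref{sec:response}.

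\begin{lemma}\label{lem:unstable}
Let $0<\eta\le1/2$, and suppose that for some $\lambda_0$ with $\re\lambda_0\ge2\eta$,
\begin{align}
g^2\int_{\eps\ge\eta}(1-\eps^2)\|T_\eps\hat\chi(\lambda_0,I+v_*)\|^2\,\mu_n(d\eps)\ge(1+2\eta)^2.\label{eq:crit}
\end{align}
Then $\limsup_{t\to\infty}m(t)\ge c\,\eta^{48}$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the complex Hilbert space $L^2(\mathbb R_+,e^{2\eta t}dt)$. For $\ell\in\mathcal H$ write $v(\ell)=\int\ell v\,dt$, and define $S(\ell)$ likewise. Let $\Pi$ be the operator on $\mathcal H$ that subtracts from $\ell$ the multiple of $1_{[t_0,t_0+1]}$ which makes $v(\Pi\ell)$ independent of $v_*$. If $v_*=0$, take $\Pi=1$. In either case $1-\Pi$ has rank at most one.

\emph{Step 1: an exact inequality.} Let
\[
\Psi_\eps=\text{const}\cdot1_{\eps\ge\eta}\sqrt{1-\eps^2}\;T_\eps\hat\chi(\lambda_0,I+v_*),
\]
with the positive constant chosen so that $\int\|\Psi_\eps\|^2d\mu_n=1$. Each $\Psi_\eps$ is a bounded function of $X$ and of the common part $v_*^{\rm c}$ of $v_*$. Define
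\begin{gather}
b(t,\tau)=\frac g\pi\int\mu_n(d\eps)\sqrt{1-\eps^2}\int_\tau^tdt'\,\kappa(t-t')\big\langle\bar\Psi_\eps\im[e^{1/2-iU}R(t',\tau)]\big\rangle,\label{eq:b}\\
(\cL\ell)(\tau)=\int_\tau^\infty b(t,\tau)\ell(t)\,dt .
\end{gather}
The kernel $b$ is bounded by Lemma~\ref{lem:contract}. An operator of this form has norm at most $\eta^{-1}\sup|b|$ on $\mathcal H$.

Given $\ell$, let $Y=\overline{v^{\rm c}(\Pi\cL\ell)}$. It is independent of $(X,U,v_*^{\rm c})$. Condition on these three variables, use Lemma~\ref{lem:shift}, and apply Gaussian integration by parts to the factor $Y$. The term $\alpha r(I)$ does not contribute, and we obtain
\[
g\int\av{\bar\Psi_\eps Y\,T_\eps S(t)}\,d\mu_n=\int_0^tb(t,\tau)\big\langle v(\tau)\overline{v(\Pi\cL\ell)}\big\rangle\,d\tau .
\]
Integrate this against $\ell(t)$. The right side becomes $\|v(\Pi\cL\ell)\|^2$. Since $\|\Psi_\eps Y\|=\|\Psi_\eps\|\,\|v(\Pi\cL\ell)\|$, the Cauchy--Schwarz inequality gives
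\[
\|v(\Pi\cL\ell)\|^2\le g^2\int\|T_\eps S(\ell)\|^2d\mu_n .
\]
By \eqref{eq:mf2}, therefore,
\begin{align}
\|v(\ell)\|^2\ge\|v(\Pi\cL\ell)\|^2+\frac{g^2B(0)}n\|S(\ell)\|^2\qquad(\ell\in\mathcal H).\label{eq:key}
\end{align}

\emph{Step 2: $\Pi\cL$ has no eigenvalue of modulus greater than one.} By \eqref{eq:key}, an eigenfunction $\ell$ for such an eigenvalue would have $S(\ell)=0$ almost surely. Now
\[
S(\ell)=\sum_lf(t^l)+c_\ell\,r(I),\qquad f(\tau)=\int_\tau^\infty\kappa(t-\tau)\ell(t)\,dt,
\]
where $c_\ell$ is a constant and $f$ is continuous and $O(e^{-\eta\tau})$. The bound \eqref{eq:count} controls the tail of the sum. So $S(\ell)$ is a continuous function of
\[
(I,\phi,v)\in(0,\infty)\times(-\pi,\pi)\times L^2(\mathbb R_+,e^{-\eta t}dt).
\]
The support of a centered Gaussian measure contains zero, so $S(\ell)$ vanishes at every point $(I,\phi,0)$. That is,
\[
\sum_{l\ge0}f\big(\tau+l\pi/\sqrt I\,\big)+c_\ell\sqrt I/\pi=0\qquad\text{for all }I>0,\quad 0<\tau<\pi/\sqrt I .
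\]
Letting $I\to0$ gives $f\equiv0$, and hence $\ell=f-f'/\beta=0$.

\emph{Step 3: the stationary operator.} Replace $R(t',\tau)$ by $e^{2\zeta_*(t'-\tau)}$ in \eqref{eq:b}. This gives a kernel $b_*(t-\tau)$ and an operator $\cL_*$. By Lemma~\ref{lem:shift},
\[
\hat b_*(\lambda)=g\int\sqrt{1-\eps^2}\,\av{\bar\Psi_\eps\,\hat\chi(\lambda,I+v_*)}\,d\mu_n .
\]
Thus $\hat b_*(\lambda_0)\ge1+2\eta$ by \eqref{eq:crit}, and $|\hat b_*(\lambda)|\le C/(|\beta+\lambda|\re\lambda)$ by \eqref{eq:chi}. Cauchy's estimates give $|\hat b_*'|\le C\eta^{-2}$ and $|\hat b_*''|\le C\eta^{-3}$ on $\re\lambda\ge\eta$.

Moving to the right from $\lambda_0$, $|\hat b_*|$ falls to $1+\eta$ within a distance $C$. So there is a point $\lambda_1$ on the way with $|\hat b_*(\lambda_1)|\ge1+\eta$ and $|\hat b_*'(\lambda_1)|\ge c\eta$. Apply Rouch\'e's theorem on a circle of radius $c\eta^4$ about $\lambda_1$. It shows that on $\re\lambda>\eta$ the function $\hat b_*$ takes every value in a disc of radius $c\eta^5$ contained in $\{|\sigma|\ge1+\eta/2\}$.

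The curve $\hat b_*(\eta+i\omega)$ lies in the unit disc for $|\omega|\ge C/\eta$, and its remaining arc has length at most $C\eta^{-3}$. The points within a distance $\Delta\le1$ of this arc cover an area of at most $C\eta^{-3}\Delta$. For $\Delta=c\eta^{13}$ with $c$ small, they cannot cover the disc just found. Hence there is a number $\sigma=\hat b_*(\lambda_2)$, with $\re\lambda_2>\eta$, such that
\begin{align}
|\sigma|>1,\qquad\inf_{\omega\in\mathbb R}|\sigma-\hat b_*(\eta+i\omega)|\ge\Delta .
\end{align}

The operator $\sigma-\cL_*$ annihilates $e^{-\lambda_2t}\in\mathcal H$. It also has a right inverse $\mathcal B$ with norm at most $1/\Delta$. To construct $\mathcal B$, extend a function by zero to $\mathbb R$, invert the Fourier multiplier $\sigma-\hat b_*(\eta+i\omega)$ on $L^2(\mathbb R,e^{2\eta t}dt)$, and restrict to $\mathbb R_+$. The restriction is legitimate because $(\cL_*\ell)(\tau)$ depends only on the values of $\ell$ after $\tau$.

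\emph{Step 4: perturbation.} Let $\delta^2=\limsup_t m(t)$. By \eqref{eq:Rbound},
\[
\limsup_{t\to\infty}\ \sup_{0\le\tau\le t}|b(t,\tau)-b_*(t-\tau)|\le C\eta^{-10}\delta .
\]
The part of a bounded kernel with $t\le t_1$ is Hilbert--Schmidt. Suppose that $\delta<c\eta^{24}$ with $c$ small. Taking $t_1$ large, we can then write $\Pi\cL=\cL_*+\mathcal D+\mathcal K$, where $\mathcal D$ has norm less than $\Delta$ and $\mathcal K$ is compact. Thus
\[
\sigma-\Pi\cL=(\sigma-\cL_*)(1-\mathcal B\mathcal D-\mathcal B\mathcal K).
\]
Since $1-\mathcal B\mathcal D$ is invertible, the Fredholm alternative shows that the second factor either has a nontrivial kernel or is invertible. The first factor has a nontrivial kernel, so in both cases the product has one. This contradicts Step 2.
\end{proof}

The shot noise entered this proof only by being nonzero, which is why the bound does not depend on $n$.

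\begin{theorem}\label{thm:above}
If the network is tuned and $g>g_c$, then
\begin{align}
\liminf_{n\to\infty}\ \limsup_{t\to\infty}Q_n(t,t)>0 .
\end{align}
For $d=1$ this holds for every $g>0$.
\end{theorem}

\begin{proof}
Take $v_*=0$ and choose $\lambda_0$ with $\re\lambda_0>0$ and $g^2\Lambda(\lambda_0)>1$. For small $\eta$, \eqref{eq:crit} holds strictly with $\mu$ in place of $\mu_n$ and the integral restricted to $\eps>\eta$. The integrand is continuous and nonnegative, so weak convergence gives \eqref{eq:crit} for all large $n$. Apply Lemma~\ref{lem:unstable}.
\end{proof}

\subsubsection{Dependence on dimension}

An untuned network has no prescribed stationary state, and a tuned one might settle to a state other than the one it started in. We therefore measure the late time fluctuations without reference to any state, by
\begin{align}
\Omega_n=\lim_{t_0\to\infty}\ \sup_{t,t'\ge t_0}\ \lim_{L\to\infty}\frac1N\sum_j\big(v_j(t)-v_j(t')\big)^2 .
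\end{align}
By Theorem~\ref{thm:mf} the innermost limit is $\|v(t)-v(t')\|^2$.

\begin{theorem}\label{thm:dim}
Let the network be tuned or untuned. There is a $g_0>0$ such that the following hold.

(a) If $d\ge2$ and $g\le g_0$, then $\Omega_n\le C/n$.

(b) If $d=1$, then $\liminf_n\Omega_n>0$ for every $g>0$. For $g\le g_0$,
\begin{align}
e^{-C/g^2}\le\liminf_{n\to\infty}\Omega_n\le\limsup_{n\to\infty}\Omega_n\le e^{-c/g^2}.\label{eq:nonpert}
\end{align}
\end{theorem}

\begin{proof}
Take $v_*=\int_{t_0}^{t_0+1}v\,dt$. By Jensen's inequality,
\begin{align}
\limsup_{t\to\infty}m(t)\le\sup_{t,t'\ge t_0}\|v(t)-v(t')\|^2,\label{eq:mOmega}
\end{align}
and the right side decreases to $\Omega_n$ as $t_0\to\infty$.

For the upper bounds, write $S(t)-S(t')$ as the difference of $s(t)-r(I+v_*)$ and $s(t')-r(I+v_*)$. Apply Lemma~\ref{lem:main} and \eqref{eq:sbound} in \eqref{eq:mf2}. Letting $t,t'\to\infty$ and then $t_0\to\infty$ gives
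\begin{align}
\Omega_n\le Cg^2\Big[\int\min\Big(1,\frac{\Omega_n}\eps\Big)d\mu_n+\frac1n\Big],
\end{align}
with one constant $C$ for all $g\le1$. For $d\ge2$, \eqref{eq:mu} bounds the integral by $C\Omega_n$, which proves (a). For $d=1$ it gives, for every $0<\eta\le1$,
\[
\Omega_n\le C_1g^2\big[\eta+\Omega_n\log(2/\eta)+1/n\big].
\]
For small $g$ choose $\eta=2e^{-1/(2C_1g^2)}$. Then $\Omega_n\le2C_1g^2(\eta+1/n)$, which gives the upper bound in \eqref{eq:nonpert}.

For the lower bound, let $d=1$ and $\lambda_0=2\eta+2i$. By Lemma~\ref{lem:K}(b) and \eqref{eq:mulow}, the left side of \eqref{eq:crit} is at least $c_1g^2\log(1/\eta)$ for $\eta\le\eta_0$ and $n\ge n_0(\eta)$, uniformly in $t_0$. So \eqref{eq:crit} holds with $\eta=\min(\eta_0,e^{-4/(c_1g^2)})$. Lemma~\ref{lem:unstable} and \eqref{eq:mOmega} give $\Omega_n\ge c\eta^{48}$ for all large $n$.
\end{proof}

\section{Discussion}

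Our aim was to find out whether the expansion in the inverse number of neurons in a local neighborhood describes a continuous randomly coupled spiking network at long times. For the tuned network its first term is always correct at fixed time. It remains correct for all time when $g<g_c$, and the resulting spectrum is \eqref{eq:spectrum}. When $g>g_c$ the limits $n\to\infty$ and $t\to\infty$ do not commute. The transition is sharp at every synaptic time constant. This is consistent with the smooth crossover found for independent weights~\cite{KS}, because here it is the local average over $n$ neurons that suppresses the spiking noise.

The role of dimension has a simple interpretation. Two neurons at a distance $|z|$ have frequencies that differ by about $|z|$, so they respond coherently for a time of order $1/|z|$. The gain therefore contains the integral $\int d^dz/|z|$, which diverges at short distances only for $d=1$. The same integral appears in the classical criterion for a smooth Gaussian field to have a square integrable occupation density~\cite{GH}. Its logarithmic divergence sets the scale in \eqref{eq:nonpert}.

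Qiu and Chow~\cite{QC} found their expansion least accurate near the firing threshold and suggested that renormalization may be needed there. For the drive covariance in the present ensemble, none is needed. The frequency density \eqref{eq:density} extends smoothly through threshold, and Lemma~\ref{lem:main} treats neurons on both sides of it together. The divergence that we found in one dimension comes from resonant suprathreshold neurons.

Several questions remain open. The lower bounds hold along a sequence of times tending to infinity, and we have not shown that the fluctuating state is chaotic or statistically stationary. We have not treated $g=g_c$, nor located the exact threshold of the untuned network for $d\ge2$. Finally, the volume is sent to infinity before time, so the long time behavior in a fixed box is a separate problem.

\appendix
\section{The infinite volume limit}

We prove Theorem~\ref{thm:mf} by discretizing time and using Gaussian conditioning~\cite{Bolthausen}, as was done for Lipschitz dynamics in~\cite{CCM}. The spikes require a separate stability estimate. Fix $n$ and a time horizon $T$. Constants may now depend on both.

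The lemmas of Sec.~\ref{sec:response} do not use Theorem~\ref{thm:mf}. With $\eps=1$, Lemmas~\ref{lem:contract} and~\ref{lem:shift} show that a neuron with a Gaussian drive of bounded variance has at most $Ca$ expected spikes in an interval of length $a\le1$. In particular, it almost surely has no spike at a given time. By \eqref{eq:count} and the Cauchy--Schwarz inequality,
\begin{align}
\av{(\cN(t+a)-\cN(t))^2}\le Ca^{1/2}.\label{eq:short}
\end{align}

\subsubsection{Discretization}

Let $\mathsf A$ and $\mathsf B$ be the matrices $A(z_j-z_{j'})$ and $B(z_j-z_{j'})$ on the periodic box. The weight matrix $J=(w(z_j,z_{j'})/n)$ can be written as
\[
J=g(nN)^{-1/2}\mathsf A^{1/2}G\,\mathsf B^{1/2},
\]
where $G$ has independent standard normal entries. Its operator norm is at most $C$ with probability tending to one.

For small $h>0$, consider the network with the same data and the drive $v^h(t)=JS^h(h\lfloor t/h\rfloor)$. Define $Q^h$ by \eqref{eq:mf} with the times on the right rounded down in the same way. This is an explicit recursion, since $S^h(kh)$ depends only on earlier values of the drive. As before, $Q^h(t,t)\le M_0$.

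Let $x^k=g(nN)^{-1/2}\mathsf B^{1/2}S^h(kh)$. The Gram--Schmidt procedure gives orthonormal vectors $e^l$ with $x^k=\sum_{l\le k}c_{kl}e^l$. At a degenerate step we choose a new unit vector by a fixed measurable rule. Each $e^k$ is determined by $I,\phi,Ge^0,\dots,Ge^{k-1}$ and is orthogonal to its predecessors. Hence the $Ge^k$ are independent standard normal vectors, independent of $(I,\phi)$. Therefore
\begin{align}
v^h(kh)=\sum_{l\le k}c_{kl}Z^l,\qquad(cc^{\sf T})_{kl}=\frac{g^2}{nN}\,S^h(kh)\cdot\mathsf BS^h(lh),\label{eq:cond}
\end{align}
where the $Z^l=\mathsf A^{1/2}Ge^l$ are independent Gaussian fields with covariance $A$.

For a deterministic matrix $c$, the neurons driven by \eqref{eq:cond} have a finite range of dependence. Spatial averages of local observables then obey the law of large numbers. The observables we need are continuous functions, of polynomial growth, of $I$ and of finitely many values of $v^h$, $S^h$ and $\cN^h$. At each $c$ they are almost surely continuous in $c$, since no spike falls at a given time. By \eqref{eq:count} they have square integrable envelopes for $c$ in a compact set. Bracketing them by their suprema and infima over small balls makes the law of large numbers uniform on compact sets of $c$, so it applies to the random $c$ as well.

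The limits are continuous functions of $cc^{\sf T}$. By induction on $k$ in \eqref{eq:cond}, $(cc^{\sf T})_{kl}\to Q^h(kh,lh)$ in probability. All these spatial averages therefore converge to their expectations under $Q^h$.

\subsubsection{Stability of spike counts}

Let two neurons with the same initial phase have inputs $P$ and $P'$, where $|P'|\le k^2$ and $k\ge1$. Put $W(t)=\int_0^t(P-P')$. We claim that, for $t\le T$,
\begin{align}
\int_0^t|\cN-\cN'|\,d\tau\le CkY,\qquad Y^2=\int_0^te^{4k(t-\tau)}W(\tau)^2\,d\tau .\label{eq:stab}
\end{align}
Set $V-W=k\tan\vartheta$ and $V'=k\tan\vartheta'$. Then $\cN=\lfloor\vartheta/\pi+1/2\rfloor$ and
\begin{align}
\dot\vartheta=k\sin^2\vartheta+k^{-1}P'\cos^2\vartheta+W\sin2\vartheta+k^{-1}W^2\cos^2\vartheta .\label{eq:prufer}
\end{align}
The angle $\vartheta'$ obeys the same equation with $W=0$, whose right side has Lipschitz constant at most $2k$.

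Suppose that $Y\le1$. Gronwall's inequality gives $|\vartheta-\vartheta'|\le\delta$ on $[0,t]$, with $\delta=CY$. The counts differ by at most $1+\delta$, which proves \eqref{eq:stab} if $\delta>\pi/6$. Otherwise, note that they agree unless $\vartheta'$ is within $\delta$ of $\pi/2+\pi\mathbb Z$. In these windows $\dot\vartheta'\ge k/2$. Each is crossed at most once and at most $Ck$ of them are met, so the time spent in them is at most $C\delta$.

If $Y>1$, use \eqref{eq:prufer} with $kY$ in place of $k$. It gives $\cN(t)\le CkY$, while $\cN'(t)\le Ck$. This proves \eqref{eq:stab}.

\subsubsection{Removal of the discretization}

Write $|x|_N^2=N^{-1}\sum_jx_j^2$. The following bounds hold with probability tending to one as $L\to\infty$, with constants independent of $h$. By \eqref{eq:count},
\[
\frac1N\sum_j\cN_j(T)^4\le C\Big(1+\int_0^T|v|_N^2\,dt\Big),\qquad |v(t)|_N^2\le C\big(1+|\cN(T)|_N^2\big).
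\]
Together these bound both left sides by a constant. The same holds for the discretized network.

Let $D_j(t)=\int_0^t|\cN_j-\cN_j^h|$ and $W=\int_0^t(v-v^h)$. We have $\int_0^t(s-s^h)=\kappa*(\cN-\cN^h)$. Rounding the time changes $\int_0^ts_j^h$ by at most $h$ times the total variation of $s^h_j$. Hence $|W|_N\le C(|D|_N+h)$.

Take $k^2=(\log1/h)^{2/3}$. By a union bound over the time steps, the fraction of neurons with $\sup_{t\le T}|I_j+v_j^h|>k^2$ is at most $Ch^{-1}e^{-ck^4}\le Ch^4$. By the fourth moment bound, these neurons contribute at most $Ch^2$ to $|D|_N^2$. Applying \eqref{eq:stab} to the others gives
\[
|D(t)|_N^2\le Ck^2\int_0^te^{4k(t-\tau)}\big(|D(\tau)|_N^2+h^2\big)d\tau+Ch^2 .
\]
By Gronwall's inequality, $|D(T)|_N^2\le Ch^2e^{Ck^2}\le Ch$.

Spike counts are monotone, so for $t+a\le T$,
\[
|\cN_j(t)-\cN_j^h(t)|\le D_j(T)/a+\cN^h_j(t+a)-\cN^h_j(t-a).
\]
Take $a=h^{1/4}$ and use \eqref{eq:short}, which also controls the rounding of time. Since $s-s^h=\beta[(\cN-\cN^h)-\kappa*(\cN-\cN^h)]$, we obtain $|v(t)-v^h(t)|_N\le Ch^{1/16}$ for each fixed $t<T$ and small $h$. It follows that $Q^h(t,t')$ has a limit $Q_n(t,t')$ as $h\to0$, and that $N^{-1}\sum_jv_j(t)v_j(t')$ converges to it in probability.

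It remains to verify \eqref{eq:mf}. By \eqref{eq:short}, the Gaussian process with covariance $Q^h$ has mean square increments at most $C(|t-t'|+h)^{1/2}$. So $Q_n$ is H\"older continuous and its Gaussian process has continuous paths. The kernels $Q^h$ converge boundedly, including on the diagonal. The covariance operators therefore converge in trace norm, and the Gaussian laws converge weakly on $L^2(0,T)$. Finally, $S(t)$ is an almost surely continuous function of the drive, and \eqref{eq:sbound} gives uniform integrability. We may thus pass to the limit in the recursion for $Q^h$, which gives \eqref{eq:mf}. \qed

\begin{thebibliography}{99}
\bibitem{HBC} E. J. Hildebrand, M. A. Buice, and C. C. Chow, Kinetic theory of coupled oscillators, Phys. Rev. Lett. \textbf{98}, 054101 (2007).
\bibitem{BC} M. A. Buice and C. C. Chow, Dynamic finite size effects in spiking neural networks, PLoS Comput. Biol. \textbf{9}, e1002872 (2013).
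\bibitem{KK} V. V. Klinshov and S. Yu. Kirillov, Shot noise in next-generation neural mass models, arXiv:2205.01984.
\bibitem{QC} S.-W. Qiu and C. C. Chow, Finite size effects for spiking neural networks with spatially dependent coupling, arXiv:1805.03601.
\bibitem{SCS} H. Sompolinsky, A. Crisanti, and H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{Ostojic} S. Ostojic, Two types of asynchronous activity in networks of excitatory and inhibitory spiking neurons, Nat. Neurosci. \textbf{17}, 594 (2014).
\bibitem{Engelken} R. Engelken, F. Farkhooi, D. Hansel, C. van Vreeswijk, and F. Wolf, A reanalysis of ``Two types of asynchronous activity in networks of excitatory and inhibitory spiking neurons'', F1000Research \textbf{5}, 2043 (2016).
\bibitem{HH} O. Harish and D. Hansel, Asynchronous rate chaos in spiking neuronal circuits, PLoS Comput. Biol. \textbf{11}, e1004266 (2015).
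\bibitem{KS} J. Kadmon and H. Sompolinsky, Transition to chaos in random neuronal networks, Phys. Rev. X \textbf{5}, 041030 (2015).
\bibitem{BAG} G. Ben Arous and A. Guionnet, Large deviations for Langevin spin glass dynamics, Probab. Theory Relat. Fields \textbf{102}, 455 (1995).
\bibitem{CT} T. Cabana and J. Touboul, Large deviations for randomly connected neural networks: I. Spatially extended systems, arXiv:1510.06957.
\bibitem{FMT} O. Faugeras, J. MacLaurin, and E. Tanr\'e, The mean-field limit of a network of Hopfield neurons with correlated synaptic weights, arXiv:1901.10248.
\bibitem{OA} E. Ott and T. M. Antonsen, Low dimensional behavior of large systems of globally coupled oscillators, Chaos \textbf{18}, 037113 (2008).
\bibitem{MPR} E. Montbri\'o, D. Paz\'o, and A. Roxin, Macroscopic description for networks of spiking neurons, Phys. Rev. X \textbf{5}, 021028 (2015).
\bibitem{DS} P. Deift and B. Simon, Almost periodic Schr\"odinger operators III. The absolutely continuous spectrum in one dimension, Commun. Math. Phys. \textbf{90}, 389 (1983).
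\bibitem{DK} P. Deift and R. Killip, On the absolutely continuous spectrum of one-dimensional Schr\"odinger operators with square summable potentials, Commun. Math. Phys. \textbf{203}, 341 (1999).
\bibitem{MGS} S. P. Muscinelli, W. Gerstner, and T. Schwalger, How single neuron properties shape chaotic dynamics and signal transmission in random neural networks, PLoS Comput. Biol. \textbf{15}, e1007122 (2019).
\bibitem{GRS} I. Gelfand, D. Raikov, and G. Shilov, \emph{Commutative Normed Rings} (Chelsea, New York, 1964).
\bibitem{GH} D. Geman and J. Horowitz, Occupation densities, Ann. Probab. \textbf{8}, 1 (1980).
\bibitem{Bolthausen} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{CCM} M. Celentano, C. Cheng, and A. Montanari, The high-dimensional asymptotics of first order methods with random data, arXiv:2112.07572.
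\end{thebibliography}
\end{document}
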